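# Approximability of Content Caching and Recommendation with Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ahani and Yuan proved that scheduling cache updates and recommendations under age of information (AoI) is NP-hard. We study how well this problem can be approximated. Let $r>1$ be the ratio of the server price to the cache price. We assume that AoI cost factors are at least one and that aging never makes a content cheaper or more acceptable. First, suppose that any one of three parameters is bounded: the AoI limits, the ratio of cache to backhaul capacity, or the ratio of content sizes. We show that the approximation threshold is then exactly $1+(r-1)/e$, unless NP = RP. The algorithm is randomized, handles any time horizon, and respects both capacities. Second, we prove that the unrestricted problem is strictly harder: the ratio $1+0.4(r-1)$ is NP-hard to attain. Third, for the unrestricted problem we attain the ratio $1+0.684(r-1)$, and we approach $1+(r-1)/e$ if the algorithm may use twice the backhaul capacity.

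**Index Terms**—Age of information, approximation algorithms, caching, content recommendation, hardness of approximation

## 1 Introduction

An edge cache can answer a request with the requested content or with a related one that the user accepts. Both options lose value as the stored contents age. Refreshing the contents restores that value, but it has a price and occupies the backhaul link.

Ahani and Yuan [1] combined these effects in the cache optimization problem with recommendation and AoI (COPRA). They proved it NP-hard and designed a Lagrangian algorithm that performs well in simulations. Their results leave open which worst-case guarantees are possible in polynomial time.

We address this question under a monotonicity assumption (M), stated in Section 3.2: AoI cost factors are at least one and nondecreasing in age, and acceptance probabilities are nonincreasing in age. Let $S$ and $L$ be the cache and backhaul capacities, and let $s_i$ and $A_i$ be the size and AoI limit of content $i$. For a positive integer $\kappa$, an instance is *$\kappa$-bounded* if

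$$\min\Big\{\frac SL,\ \ 1+\max_i A_i,\ \ \frac{\max_i s_i}{\min_i s_i}\Big\}\le\kappa .$$

Only one of the three quantities needs to be small. In the simulations of [1], all three are. With $r$ denoting the ratio of the server price to the cache price, our contributions under (M) are as follows.

- For fixed $\kappa$ and $\varepsilon>0$, we give a randomized polynomial-time algorithm for $\kappa$-bounded instances with ratio $1+(r-1)(1/e+\varepsilon)$ (Theorem 3).
- The constant $1/e$ is optimal. For every fixed $r>1$, the ratio $1+(r-1)(1/e-\varepsilon)$ is NP-hard to attain, even with one slot and unit sizes (Theorem 1).
- Boundedness cannot be dropped. In general, the larger ratio $1+0.4(r-1)$ is NP-hard to attain, even with two content sizes and unlimited cache space (Theorem 2).
- Without boundedness, we attain the ratio $1+0.684(r-1)$. With backhaul capacity $2L$, we attain $1+(r-1)(1/e+\varepsilon)$ relative to the optimum for capacity $L$ (Theorem 3).

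## 2 Related Work

We first discuss work on caching, and then work on multistage and submodular optimization.

AoI-aware caching without recommendation is studied in [2], where the case of uniform sizes is solved by network flows. Serving a request by a related content is studied in [3], [4], and another joint model of caching and recommendation is studied in [5]. These works give constant-factor guarantees for a static placement. In [6], offline similarity caching is proved NP-hard. In [7], a reduction from maximum coverage shows that the number of hits in offline semantic caching cannot be approximated beyond $1-1/e$. A matching guarantee is given there only for a static cache. Our Theorem 1 is a reduction of the same standard kind, included to establish tightness.

Multistage knapsack problems are treated in [8], [9] by cutting the horizon at shifted positions, an idea that we also use. We use as subroutines the algorithm of [10] for several knapsack constraints and that of [11], [12] for a submodular function minus a linear one. Admitting sampled intervals in order of their start times follows [13] and is a form of contention resolution [14]. Our lower bounds build on the coverage instances of [15], [16], and they use random label subsets as in the biased long code [17].

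The closest algorithmic result is the $(1-1/e-\varepsilon)$-approximation for multistage submodular knapsack in [9]. That result has no change costs. The linear version in [9] permits change costs only when they are at most a constant multiple of the profit of the item in every stage. Neither version limits the volume inserted in a stage. In COPRA, a download may pay off only after many slots, and the cache cannot be rebuilt freely at a cut. Lemma 3 overcomes these obstacles. Theorem 2 shows that the backhaul limit can also change the threshold itself. To our knowledge, Theorems 2 and 3 are new.

## 3 System Scenario and Problem Formulation

### 3.1 System Scenario

We use the model of [1]. There are slots $1,\dots,T$, and the cache is initially empty. Content $i$ has size $s_i>0$ and receives $h_{ti}\ge0$ requests in slot $t$. At the start of a slot, contents may be evicted, downloaded, or refreshed by a new download. In each slot, the downloads have total size at most $L$ and the cached contents have total size at most $S$.

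The AoI of a cached content $i$ is zero in the slot of its latest download. It grows by one per slot and may not exceed $A_i$. If a requested content $i$ is absent, up to $N\ge1$ cached contents are recommended. Content $j$ with AoI $a$ is accepted with probability $p_{ija}$, which is zero for unrelated contents. All data are rational and listed explicitly.

### 3.2 Cost Model

Let $c_s>c_b>0$ be the unit prices of the server and the cache. Put $r=c_s/c_b$ and $\Delta=c_s-c_b$. Downloading $i$ to the cache costs $\Delta s_i$. A request for $i$ in slot $t$ costs $c_bs_if_{tia}$ if $i$ is cached with AoI $a$. Otherwise it costs

$$s_i\Big(c_b+\Delta\prod_{(j,a)\text{ recommended}}(1-p_{ija})\Big).$$

COPRA asks for a schedule of minimum total cost, denoted by OPT. We assume throughout:

**(M)** $f_{tia}\ge1$, $f_{tia}$ is nondecreasing in $a$, and $p_{ija}$ is nonincreasing in $a$.

Monotonicity of $f$ is part of the model in [1], and the cost functions used there have $f_{ti0}=1$. Monotonicity of $p$ is an additional assumption. Let $H=\sum_{t,i}s_ih_{ti}$ be the total request volume. By (M), $\mathrm{OPT}\ge c_bH$.

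Some lower bound on $f$ is necessary. Take $f\equiv0$, $T=2$, $S=2L$, $A_i=1$, and unrelated contents with integer sizes summing to $2L$, each requested $h$ times in slot 2. The optimum is at most $2L\Delta$ if the sizes split into two equal halves, and at least $c_sh$ otherwise. No constant ratio is then possible unless P = NP.

### 3.3 Problem Formulation

A *copy* is a triple $w=(i,b,d)$ with $1\le b\le d\le T$, $d-b\le A_i$, and $s_i\le L$. It has size $s_i$, *starts* in slot $b$, and is *alive* in slots $b,\dots,d$. For a set $X$ of copies, $s(X)$ is its total size and $X(t)$ is the subset alive in slot $t$. We call $X$ *feasible* if, for every $t$, we have $s(X(t))\le S$ and the copies starting in $t$ have total size at most $L$. Copies of the same content may overlap.

With the convention $p_{iia}=1$, let

$$q_{ti}(X)=\max_Y\Big(1-\prod_{(j,b,d)\in Y}(1-p_{ij,t-b})\Big),$$

where $Y\subseteq X(t)$ consists of at most $N$ copies of distinct contents. Define

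$$F_t(X)=\sum_i s_ih_{ti}\,q_{ti}(X),\qquad \ell(i,b,d)=s_i+\frac{c_b}{\Delta}\sum_{t=b}^d s_ih_{ti}(f_{ti,t-b}-1).$$

Put $F=\sum_tF_t$ and $\ell(X)=\sum_{w\in X}\ell(w)$. Then $F(X)\le H$ and $\ell(X)\ge s(X)$. The *saving* of $X$ is $\Phi(X)=F(X)-\ell(X)$, and $\Phi^*$ is the largest saving of a feasible set.

**Lemma 1.** *Each $F_t$ is monotone, submodular, and computable in polynomial time. A feasible set $X$ can be converted in polynomial time into a schedule of cost at most $c_sH-\Delta\Phi(X)$. Moreover, $\mathrm{OPT}=c_sH-\Delta\Phi^*$.*

*Proof.* The admissible sets $Y$ are the independent sets of a truncated partition matroid, so the best one is found greedily. If all probabilities are below one, then $q_{ti}=1-e^{-\rho}$, where $\rho$ is the weighted rank function for the weights $-\ln(1-p_{ij,t-b})$. A nondecreasing concave function of a monotone submodular function is monotone submodular. Probabilities equal to one follow by continuity.

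Given a schedule with optimal recommendations, form one copy for each download, lasting until the next refresh or eviction. The resulting set $X$ is feasible, and the schedule costs exactly $c_sH-\Delta\Phi(X)$.

Conversely, given $X$, cache $i$ whenever a copy of $i$ is alive, and download it whenever a copy starts. The capacities are respected. The AoI of $i$ is at most the age of each of its alive copies. By (M), the cost is at most $c_sH-\Delta\Phi(X)$. ∎

Since $\mathrm{OPT}\ge c_bH$, a random feasible set $X$ satisfies

$$\mathbb E\,\Phi(X)\ge\Phi^*-\beta H\quad\Longrightarrow\quad \mathbb E[\text{cost}]\le\big(1+(r-1)\beta\big)\mathrm{OPT}.\tag{1}$$

We also use a standard inequality. Let $g$ be monotone submodular with $g(\emptyset)=0$. Order a set $X$, and let $m_w$ be the marginal value of $w$ with respect to its predecessors. Then

$$g(X)=\sum_{w\in X}m_w,\qquad g(Y)\ge\sum_{w\in Y}m_w\quad\text{for all }Y\subseteq X.\tag{2}$$

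In particular, if a random $Y\subseteq X$ contains each element with probability at least $1-\alpha$, then $\mathbb E\,g(Y)\ge(1-\alpha)g(X)$. Independence is not required.

## 4 Complexity Analysis

In this section we prove two lower bounds. Both start from Label Cover.

### 4.1 Label Cover and Coverage

A Label Cover instance consists of a biregular bipartite graph with sides $U,V$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. Labels $\sigma_u\in\Sigma$ and $\tau_v\in\Sigma'$ satisfy the edge if $\pi_{uv}(\sigma_u)=\tau_v$. In a YES instance, some labeling satisfies all edges. In a NO instance, none satisfies more than a fraction $\delta$. For every $\delta>0$, there are constant-size alphabets for which distinguishing the two cases is NP-hard [18], [19] (see [15] for regularity).

Expectations over vertices are uniform, and $u\sim v$ denotes a uniform neighbor of $v$. Suppose that $y\ge0$ satisfies $\sum_\sigma y(u,\sigma)\le B$ for all $u$, and define

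$$z_v(\tau)=\mathbb E_{u\sim v}\sum_{\sigma:\,\pi_{uv}(\sigma)=\tau}y(u,\sigma).$$

In a NO instance,

$$\mathbb E_v\sum_\tau z_v(\tau)^2\le B^2\delta.\tag{3}$$

To see this, independently give $u$ the label $\sigma$ with probability $y(u,\sigma)/B$ and $v$ the label $\tau$ with probability $z_v(\tau)/B$. Assign the remaining probability arbitrarily. The expected fraction of satisfied edges is at least the left side of (3) divided by $B^2$.

The next lemma is known [15], [16]. We include a proof of the form that we need.

**Lemma 2.** *For every $\eta\in(0,1)$ and all sufficiently small $\delta$, one can construct in polynomial time a set system $(\Omega,\mathcal C)$ and an integer $k$ with the following property. Let $(\Omega_m,\mathcal C_m)$ consist of $m\ge1$ disjoint replicas of the system. In the YES case, $mk$ sets cover $\Omega_m$. In the NO case, for every $j\ge0$, any $j$ sets leave at least a fraction $e^{-j/(mk)}-\eta$ of $\Omega_m$ uncovered.*

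*Proof.* By convexity of the exponential, it suffices to treat $m=1$. Let $k=|U|$ and let $D$ be a constant. A point is a tuple $(v,u_1,\dots,u_D,\xi)$, where the $u_l$ are neighbors of $v$ and $\xi:\Sigma'\to\{1,\dots,D\}$. There is a set for each pair $(u,\sigma)$. It contains the point if $u_l=u$ and $\xi(\pi_{uv}(\sigma))=l$ for some $l$. A satisfying labeling gives a cover by $k$ sets.

In the NO case, choose $\beta k$ sets. We may assume $\beta\le1/\eta$, as the claim is otherwise trivial. Let $\Lambda_u$ count the chosen labels of $u$, and take a uniform point. Some $u_l$ has $\Lambda_{u_l}>B$ with probability at most $D\beta/B$.

Apply (3) to the indicator of the chosen pairs with $\Lambda_u\le B$. It shows that two of the $D$ positions hold such vertices with a common projected label with probability at most $D^2B^2\delta$. If neither event occurs, the point is uncovered with probability at least $(1-1/D)^{\sum_l\Lambda_{u_l}}$ over $\xi$. By Jensen's inequality, the uncovered fraction is at least

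$$(1-1/D)^{D\beta}-D\beta/B-D^2B^2\delta .$$

Choose $D$ large, then $B$ large, and then $\delta$ small. ∎

We may assume that every point lies in some set, since otherwise the NO case is recognized at once.

Both reductions below use $N=1$ and symmetric acceptance probabilities in $\{0,1\}$ that do not depend on age. Every requested content has AoI limit zero and $f_{ti0}=1$. A schedule therefore costs $c_bH$ plus $\Delta$ times the sum of its downloaded volume and its *missed* volume, that is, the request volume sent to the server. We scale all request counts so that the downloaded volume is always at most $\eta H$.

Suppose that YES instances admit a schedule without misses, while NO instances force a missed volume of at least $\beta H$. It is then NP-hard to attain any ratio below

$$\frac{1+(r-1)\beta}{1+(r-1)\eta}.\tag{4}$$

### 4.2 Uniform Sizes

**Theorem 1.** *For fixed $r>1$ and $0<\varepsilon<1/e$, it is NP-hard to approximate COPRA within $1+(r-1)(1/e-\varepsilon)$. This holds under (M), with $T=1$, unit sizes, and any $L\ge S$.*

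*Proof.* Create a content for each point and each set of $(\Omega,\mathcal C)$, and let $S=k$. Relate each point to the sets containing it. Request all points equally often, and request no set.

In the YES case, caching a cover leaves no miss. In the NO case, a cached point can be replaced by a set containing it without creating a miss. Hence at least a fraction $1/e-\eta$ is missed. Apply (4) with small $\eta$. ∎

### 4.3 General Instances

In the next reduction, each slot must devote its backhaul either to one large content or to many small ones. The correct choice depends on a hidden labeling. A schedule that does not know the labeling covers the requests unevenly over time, and this raises the missed fraction above $1/e$.

**Theorem 2.** *For fixed $r>1$, it is NP-hard to approximate COPRA within $1+0.4(r-1)$. This holds under (M), even if there are only two content sizes, related contents have equal size, and the cache can hold all contents.*

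*Proof.* Fix a small $\eta$, and apply Lemma 2 with $\delta\le\eta^4$. Put $L=k$, $Q=3^{|\Sigma'|}$, and $m=\lceil |V|Qk/\eta\rceil$. Let $S$ be the total size of all contents.

The horizon begins with $|U|m$ preparatory slots. They are followed by one *block* of $Qk$ slots for each $v\in V$. Thus $T\le(1+\eta)|U|m$. Within each block, assign every function $\Sigma'\to\{0,1,2\}$ to exactly $k$ slots. Let $W_t\subseteq\Sigma'$ be the zero set of the function assigned to slot $t$. For a uniform slot of a block, the labels belong to $W_t$ independently with probability $1/3$.

There are three kinds of contents that are never requested.

| Kind | Index | Size | AoI limit |
|---|---|---|---|
| stock | $(u,\sigma,C)\in U\times\Sigma\times\mathcal C_m$ | $1$ | $T$ |
| flash | $C\in\mathcal C$ | $1$ | $0$ |
| bulk | $(v,C)\in V\times\mathcal C_{Q/3}$ | $k$ | $Qk-1$ |

There are two types of requested contents.

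1. For each slot $t$ in the block of $v$, each neighbor $u$ of $v$, each $x\in\Omega_m$, and each $x'\in\Omega$, a content $(t,u,x,x')$ of size 1 is requested in slot $t$. It is related to the stock contents $(u,\sigma,C)$ with $\pi_{uv}(\sigma)\in W_t$ and $x\in C$. It is also related to the flash contents $C$ with $x'\in C$.
2. For each $v$ and each $x\in\Omega_{Q/3}$, a content $(v,x)$ of size $k$ is requested in the last slot of the block of $v$. It is related to the bulk contents $(v,C)$ with $x\in C$.

Request counts are equal within each type, and the two types have total volumes $5H/7$ and $2H/7$. The construction has polynomial size.

*YES case.* Let $(\sigma_u),(\tau_v)$ satisfy all edges. For each $u$, take the $mk$ stock contents $(u,\sigma_u,C)$ of a cover of $\Omega_m$. Download all of them in the preparatory slots and keep them.

Consider a slot $t$ in the block of $v$. If $\tau_v\notin W_t$, download $k$ flash contents covering $\Omega$. If $\tau_v\in W_t$, the stock contents already serve all type-1 requests, and the slot is free for one bulk download. There are $Qk/3$ such slots, which suffice to cover $\Omega_{Q/3}$. No request is missed.

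*NO case.* Consider any schedule. A download of a requested content helps only its own requests in that slot. It can be replaced by a download of a related flash or bulk content. We thus assume that no requested content is downloaded.

Let $mk\cdot y(u,\sigma)$ be the number of stock contents $(u,\sigma,\cdot)$ that are ever downloaded. The backhaul limit gives $\mathbb E_u\sum_\sigma y(u,\sigma)\le1+\eta$. Call $u$ *heavy* if $\sum_\sigma y(u,\sigma)>1/\eta$. If $\rho_v$ is the fraction of heavy neighbors of $v$, then $\mathbb E_v\rho_v\le2\eta$.

Reset $y(u,\cdot)$ to zero for heavy $u$, define $z_v$ as in Section 4.1, and put

$$\lambda_v=\sum_\tau z_v(\tau),\qquad Z_t=\sum_{\tau\in W_t}z_v(\tau)\quad\text{for $t$ in the block of $v$}.$$

Biregularity gives $\mathbb E_v\lambda_v\le1+\eta$. Over the block of $v$, the variable $Z_t$ has mean $\lambda_v/3$ and variance $\frac29\sum_\tau z_v(\tau)^2$. By (3) with $B=1/\eta$,

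$$\mathbb E_{v,t}\,|Z_t-\lambda_v/3|\le\eta.\tag{5}$$

Fix a slot $t$ in the block of $v$. Apply Lemma 2 to each neighbor $u$ that is not heavy, and then apply Jensen's inequality. The fraction of pairs $(u,x)$ not served by stock contents is at least $e^{-Z_t}-\eta-\rho_v$.

Let $\chi_t=1$ if a bulk content is downloaded in slot $t$, and $\chi_t=1/e$ otherwise. In the first case no flash content is available, and in the second at most $k$ are. So the fraction of points $x'$ not served by flash contents is at least $\chi_t-\eta$. The missed fraction of the type-1 requests in slot $t$ is the product of these two fractions. It is therefore at least

$$\chi_te^{-\lambda_v/3}-|Z_t-\lambda_v/3|-\rho_v-2\eta.\tag{6}$$

Let the block of $v$ contain $n_vQk/3$ bulk downloads, and put $\gamma=(1-1/e)/3$. The average of $\chi_t$ over the block is $1/e+\gamma n_v$. Bulk contents downloaded before the block have expired by its last slot. By Lemma 2, at least a fraction $e^{-n_v}-\eta$ of the type-2 requests of the block is missed. Together with (5) and (6), this shows that the overall missed fraction is at least

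$$\frac57\Big(\mathbb E_v\Big[e^{-\lambda_v/3}\Big(\frac1e+\gamma n_v\Big)+\frac25e^{-n_v}\Big]-6\eta\Big).$$

For $a>0$, the minimum of $an+\frac25e^{-n}$ over real $n$ is $a\big(1+\ln\frac{2}{5a}\big)$. Taking $a=\gamma e^{-\lambda_v/3}$ bounds the term in square brackets from below by $\psi(\lambda_v/3)$, where

$$\psi(x)=e^{-x}(\alpha+\gamma x),\qquad \alpha=\frac1e+\gamma\Big(1+\ln\frac{2}{5\gamma}\Big).$$

Here $\gamma=0.21070\ldots$ and $\alpha=0.71364\ldots$. Since $2\gamma<\alpha<1$, the function $\psi$ is convex, decreasing, and 1-Lipschitz on $[0,\infty)$. Hence $\mathbb E_v\psi(\lambda_v/3)\ge\psi(1/3)-\eta$. Finally, $\psi(1/3)>0.5616$, so the missed fraction exceeds $0.401-5\eta$. Apply (4) with small $\eta$. ∎

## 5 Algorithm Design

We treat two cases, according to whether $S/L$ is bounded or large. Throughout, $1/\varepsilon$ is an integer of at least 8. We use two known results, in which $g$ is a nonnegative monotone submodular function given by a value oracle.

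**Result A** ([10], Theorem 2.8 of the arXiv version). For a fixed number of knapsack constraints and fixed $\varepsilon$, a randomized polynomial-time algorithm finds a feasible set whose expected $g$-value is at least $1-1/e-\varepsilon$ times the maximum.

**Result B** ([12], Theorem 1 of the arXiv version; see also [11]). Let $\ell$ be linear, and let $P\subseteq[0,1]^n$ be a polytope that admits polynomial-time linear optimization. Let $Y$ maximize $g-\ell$ among the integral points of $P$. Write $\bar g(x)$ for the expected value of $g$ when each element $u$ is chosen independently with probability $x_u$. A randomized polynomial-time algorithm finds $x\in P$ such that, with probability at least $1-\varepsilon$,

$$\bar g(x)-\ell(x)\ge(1-1/e)g(Y)-\ell(Y)-\varepsilon\max_u g(\{u\}).$$

The failure probability in [12] is at most $2/n$. Adding dummy elements makes it at most $\varepsilon$.

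### 5.1 Decomposition over Time

An interval of slots is an *epoch* for $X$ if two conditions hold:

- the copies of $X$ alive anywhere in the interval have total size at most $S$;
- the copies of $X$ starting in the interval have total size at most $L$.

An epoch may be long, but it imposes only two knapsack constraints. If the horizon is partitioned into epochs for $X$, then $X$ is feasible. A copy $(i,b,d)$ *crosses* slot $a$ if $b<a\le d$.

**Lemma 3.** *Let $S\le\mu L$ for an integer $\mu$, and put $K=4/\varepsilon^2$ and $M=5\mu/\varepsilon^2$. There are a set $O^*$ with $\Phi(O^*)\ge\Phi^*-5\varepsilon H$ and a partition of the horizon into intervals, called phases, with two properties. Each phase consists of at most $M$ epochs for $O^*$. At most $K$ copies of $O^*$ cross the first slot of any phase.*

*Proof.* Let $O$ be the set of copies of an optimal schedule. Since $\Phi(O)\ge0$, we have $s(O)\le\ell(O)\le H$. Let $\operatorname{tail}(Y)$ be the total size of $Y$ after removing its $K$ largest copies. This quantity is monotone under inclusion. We modify $O$ in three steps.

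*Step 1: Creating free space.* Mark each copy independently with probability $\varepsilon$. Call slot $t$ *bad* if the marked copies of $O(t)$ have total size less than $\frac\varepsilon2\operatorname{tail}(O(t))$.

A slot is bad with probability at most $\varepsilon$. To prove this, assume that the tail is positive, and truncate all sizes in $O(t)$ at the $K$th largest size $\sigma$. Their sum becomes $W=K\sigma+\operatorname{tail}(O(t))$. The marked part of this sum has mean $\varepsilon W$ and variance at most $\varepsilon\sigma W\le\varepsilon W^2/K$. By Chebyshev's inequality, it is below $\varepsilon W/2$ with probability at most $4/(\varepsilon K)=\varepsilon$.

Let $O_1$ consist of the unmarked copies whose starting slots are not bad. Each copy survives with probability at least $1-2\varepsilon$. Moreover, every slot $t$, bad or not, satisfies

$$s(O_1(t))+\tfrac\varepsilon2\operatorname{tail}(O_1(t))\le S.\tag{7}$$

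Indeed, if $O_1(t)$ is nonempty, let $b$ be its latest starting slot. Then $b$ is not bad, and $O_1(t)$ consists of unmarked copies of $O(b)$. Monotonicity of the tail gives (7).

*Step 2: Forming epochs.* Partition the horizon from left to right into maximal epochs for $O_1$, with first slots $a_1<\dots<a_n$. For $k<n$, the interval $[a_k,a_{k+1}]$ is not an epoch. Let $D_k$ be the total size of the copies of $O_1$ starting in it. Then either $D_k>L\ge S/\mu$, or $s(O_1(a_k))+D_k>S$.

In both cases $\operatorname{tail}(O_1(a_k))\le(2\mu/\varepsilon)D_k$, where the second case uses (7). We have $\sum_kD_k\le2s(O)$, and the tail at $a_n$ is at most $s(O)$. Therefore

$$\sum_{k=1}^n\operatorname{tail}(O_1(a_k))\le\frac{5\mu}{\varepsilon}s(O)\le\varepsilon MH.\tag{8}$$

*Step 3: Cutting.* Choose $\theta\in\{1,\dots,M\}$ uniformly, and call $k$ a *cut* if $k\equiv\theta\pmod M$. Start a phase in slot 1 and in slot $a_k$ for each cut $k$. The *window* of cut $k$ consists of epochs $k,\dots,k+2\mu-1$, as far as they exist. Windows are disjoint, and a given slot lies in a window with probability at most $2\mu/M\le\varepsilon$. Obtain $O_2$ from $O_1$ by deleting all copies that start in a window.

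For each cut $k$, take all but the $K$ largest copies of $O_2(a_k)$. Each has size at most $L$, and their total size is at most $\mu L$. First-fit packs them into at most $2\mu$ bins of size $L$, numbered from zero. Interrupt each copy in bin $j$ as follows: evict it after slot $a_k-1$, and download it again in slot $a_{k+j}$ if that slot exists and belongs to its lifetime. A copy may be interrupted at several cuts. Let $O^*$ consist of the resulting pieces and the uninterrupted copies of $O_2$.

Interruptions occur only at epoch boundaries, so each copy of $O_2$ has at most one piece in any epoch. An epoch in a window receives the downloads of one bin. The other epochs receive no new downloads. Thus all epochs remain epochs for $O^*$, and at most $K$ copies cross the first slot of each phase.

It remains to bound the loss. Outside the windows, $O^*$ holds the same contents as $O_2$, with no greater ages. For a fixed slot $t$ and copy $w\in O$, the probability that $w\notin O_2$ or that $t$ lies in a window is at most $4\varepsilon$. By (M) and (2), $\mathbb E\,F_t(O^*)\ge(1-4\varepsilon)F_t(O)$.

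By (M), an interruption increases $\ell$ by at most the size of the copy. Each index is a cut with probability $1/M$, so (8) gives $\mathbb E\,\ell(O^*)\le\ell(O)+\varepsilon H$. Hence some outcome has $\Phi(O^*)\ge\Phi^*-5\varepsilon H$. ∎

### 5.2 Bounded Capacity Ratio

The phases of Lemma 3 interact through a constant number of copies. We can therefore combine them by a longest-path computation.

**Lemma 4.** *For fixed $\mu$ and $\varepsilon$, if $S\le\mu L$, a randomized polynomial-time algorithm finds a feasible set $X$ with $\mathbb E\,\Phi(X)\ge\Phi^*-(1/e+7\varepsilon)H$.*

*Proof.* We construct a directed acyclic graph. A node $(a,G)$ consists of $a\in\{1,\dots,T+1\}$ and a set $G$ of at most $K$ copies crossing $a$.

Consider nodes $(a,G)$ and $(a',G')$ with $a<a'$, such that $G$ and $G'$ agree on the copies crossing both $a$ and $a'$. Create an arc between them for every partition of $[a,a'-1]$ into at most $M$ epochs for $G\cup G'$ and every budget $B\in[0,H]$ that is a multiple of $\varepsilon H/T$.

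The subproblem of this arc is to choose a set $Z$ of copies with lifetimes inside $[a,a'-1]$ that maximizes

$$\sum_{t=a}^{a'-1}F_t(G\cup G'\cup Z).\tag{9}$$

We require that $\ell(Z)\le B$ and that the chosen intervals remain epochs after $Z$ is added. These are at most $2M+1$ knapsack constraints. Compute $Z$ by Result A, and give the arc the weight (9) minus $\ell(Z)+\ell(G'\setminus G)$.

The graph has polynomial size. Find a longest path from $(1,\emptyset)$ to $(T+1,\emptyset)$, and let $X$ be the union of its sets $G$ and $Z$. By the agreement condition, a copy that occurs in one node of the path occurs in every node of the path whose slot it crosses. So the copies of $X$ alive during an arc are exactly $G\cup G'\cup Z$, and each copy is charged once. Thus $X$ is feasible and the path has weight $\Phi(X)$. If this weight is negative, return $\emptyset$ instead.

If $\Phi(O^*)\le0$, the claim is immediate. Otherwise $\ell(O^*)\le H$, and the phases of $O^*$ define a path once their budgets are rounded up. The rounding adds at most $\varepsilon H$ in total. By Result A, the expected weight of this path is at least

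$$(1-1/e-\varepsilon)F(O^*)-\ell(O^*)-\varepsilon H\ \ge\ \Phi^*-(1/e+7\varepsilon)H.$$

The longest path is at least as good. ∎

### 5.3 Large Capacity Ratio

When $S/L$ is large, the downloads of one slot have little effect on the cache load. This permits randomized rounding.

**Lemma 5.** *Fix $\kappa$ and $\varepsilon$, and let $L\le\varepsilon^3S$. Suppose that the contents are partitioned into small ones, of size at most $\varepsilon^3L$, and large ones, of size at least $\varepsilon^3L/\kappa$. A randomized polynomial-time algorithm finds a set $X$ with $\mathbb E\,\Phi(X)\ge\Phi^*-(1/e+11\varepsilon)H$. The set respects the cache capacity, and its small copies and its large copies each respect the backhaul capacity separately.*

*Proof.* A *batch* is a nonempty set of large copies with a common starting slot and total size at most $L$. A *unit* is a batch or a single small copy. A batch has at most $\kappa/\varepsilon^3$ members, so there are polynomially many units. For a family of units, let $g$ be the value of $F$ on their union. This function is monotone submodular. Each unit $u$ has the linear cost $\ell(u)$.

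Let $P$ consist of the vectors $x$ with entries in $[0,1]$ that satisfy, for every $t$,

$$\sum_{\substack{\text{batches }u\\ \text{starting in }t}}x_u\le1,\qquad \sum_{\substack{\text{small units }u\\ \text{starting in }t}}s(u)x_u\le L,\qquad \sum_u s(u(t))\,x_u\le S.$$

An optimal schedule gives an integral point of $P$, and $g\le H$. With probability at least $1-\varepsilon$, Result B therefore returns $x\in P$ with

$$\bar g(x)-\ell(x)\ge\Phi^*-(1/e+\varepsilon)H.\tag{10}$$

*Sampling.* The batches of one slot form a *group*, and each small unit forms its own group. Independently select at most one unit from each group, choosing $u$ with probability $(1-\varepsilon)x_u$. Let $R$ be the selected family.

We claim that $\mathbb E\,g(R)\ge(1-\varepsilon)\bar g(x)$. For fully independent sampling, this follows from (2). Now switch one group at a time to selecting at most one unit. Given the other groups, the expected gain of this group becomes the probability-weighted sum of its individual marginal values. By submodularity, this is at least its expected gain under independent sampling. The claim follows.

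*Admission.* Order the groups by starting slot, breaking ties arbitrarily. Admit a selected unit starting in slot $b$ if both of the following hold:

1. The selected units of earlier groups occupy at most $S-L$ of the cache in slot $b$.
2. If the unit is small, the selected small units of earlier groups that start in $b$ have total size at most $(1-\varepsilon^3)L$.

Let $X$ be the union of the admitted units. The two backhaul bounds hold by construction. For the cache bound in slot $t$, consider the last admitted unit with a copy alive in $t$, and let $b$ be its starting slot. All copies of $X(t)$ are alive in $b$. Condition 1 then gives $s(X(t))\le(S-L)+L=S$.

The load in condition 1 is a sum of independent terms in $[0,\varepsilon^3S]$ with mean at most $(1-\varepsilon)S$. Its variance is at most $\varepsilon^3S^2$. By Chebyshev's inequality, the condition fails with probability at most $\varepsilon^3/(\varepsilon-\varepsilon^3)^2\le4\varepsilon$. The same calculation, with $L$ in place of $S$, applies to condition 2.

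Apply (2) to $R$ in the *reverse* order. Given $u\in R$, the marginal value $m_u$ depends only on later groups, while admission depends only on earlier groups. The two are independent, so

$$\mathbb E\,F(X)\ge(1-8\varepsilon)\,\mathbb E\,g(R)\ge\bar g(x)-9\varepsilon H.$$

Also $\mathbb E\,\ell(X)\le\ell(x)$. Return $\emptyset$ whenever $\Phi(X)<0$. A failure of (10) then loses at most a further $\varepsilon H$ in expectation, and the claim follows. ∎

### 5.4 Algorithm Summary

**Theorem 3.** *Assume (M), and fix $\kappa$ and $\varepsilon>0$. Randomized polynomial-time algorithms attain the following ratios of expected cost to OPT, for every $r>1$:*

*(a) $1+(r-1)(1/e+\varepsilon)$ on $\kappa$-bounded instances;*

*(b) $1+0.684(r-1)$ without boundedness;*

*(c) $1+(r-1)(1/e+\varepsilon)$ without boundedness, using backhaul capacity $2L$.*

*The cache capacity is always respected, and in (a) and (b) so is the backhaul capacity $L$.*

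*Proof.* It suffices to prove (a) and (c) with $11\varepsilon$ in place of $\varepsilon$. For (b) and (c), take $\kappa=1$.

Every cached content was downloaded within the last $1+\max_iA_i$ slots. We may thus replace $S$ by $\min\{S,(1+\max_iA_i)L\}$ without changing OPT. Put $\mu=\max\{\kappa,\varepsilon^{-3}\}$. If $S\le\mu L$, Lemma 4 and (1) give all three claims for small $\varepsilon$. Assume now that $S>\mu L$.

For (a), the first two quantities in the definition of $\kappa$-boundedness exceed $\kappa$, so the size ratio is at most $\kappa$. Either all sizes are at most $\varepsilon^3L$, or all are at least $\varepsilon^3L/\kappa$. Declare all contents small or all contents large, accordingly. Lemma 5 returns a feasible set, and (1) applies.

For (c), declare a content small exactly when its size is at most $\varepsilon^3L$. The set $X$ of Lemma 5 downloads at most $2L$ per slot. The conversion in Lemma 1 gives the required schedule.

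For (b), split this set $X$ into its small and its large copies. Both parts are feasible. Since $F$ is subadditive and $\ell$ is additive, the better part $X'$ has $\Phi(X')\ge\Phi(X)/2$. Using $\Phi^*\le H$, we obtain

$$\mathbb E\,\Phi(X')\ge\Phi^*-\tfrac12(1+1/e+11\varepsilon)H.$$

Since $(1+1/e)/2<0.684$, the claim follows from (1) for small $\varepsilon$. ∎

The instances of Theorem 1 are 1-bounded, and extra backhaul capacity does not help on them. By Markov's inequality and repetition, a randomized algorithm whose expected ratio beats (4) by a constant would decide the gap problem with one-sided error. Hence the constant $1/e$ in (a) and (c) is optimal unless NP = RP.

## 6 Conclusions

Under (M), and unless NP = RP, the approximation threshold of COPRA is $1+(r-1)/e$ whenever the AoI limits, the capacity ratio, or the size ratio are bounded. In these cases, scheduling over an arbitrary horizon is no harder to approximate than filling the cache once. When all three parameters may grow, the problem is strictly harder.

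We have not determined the best coefficient of $r-1$ in that unrestricted case. Our results place it between $0.4$ and $0.684$. The degrees of our polynomial running times depend on $\kappa$ and $\varepsilon$, and obtaining the same guarantees at a practical speed also remains open.
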